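\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\SIW}{\mathcal{SIW}}
\newcommand{\CM}{\mathrm{CM}}
\newcommand{\HCM}{\mathrm{HCM}}
\newcommand{\PM}{\mathrm{PM}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\boldsymbol{w}}

\begin{document}
\title{\textbf{Mergeable power indices and proportionality\\ in large weighted majority games}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when a mergeable power index can approach the seat shares of a large assembly, as the Shapley-Shubik index does. The index is non-negative and efficient, and the coefficients in its mergeability property are arbitrary positive numbers. The assembly has $W$ seats, its largest party has $\Delta$ seats, parties without seats are allowed, and the relative quota tends to $\theta\in(0,1)$. We prove that a mergeable index can be asymptotically proportional for at most one $\theta$, even if $\Delta$ is bounded. For each $\theta$, we construct a mergeable index that is asymptotically proportional whenever $\Delta=o(W^{2/3})$. No mergeable index with the null player property achieves this for $\Delta=O(W^{2/3})$. The Colomer-Martínez index achieves it for $\theta=1/2$ and $\Delta=o(W^{1/2})$, but not for $\Delta=O(W^{1/2})$. Finally, among anonymous indices with the null player and weighted symmetry properties, mergeability and proportionality at $\theta=1/2$ characterize the Colomer-Martínez index asymptotically, at every quota, when finitely many weights are replicated.
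\end{abstract}

\section{Introduction}

In a parliament, the power of a party need not be proportional to its number of seats, and power indices measure this difference. However, when there are many parties and none of them is large, one expects the difference to fade.

For the Shapley-Shubik power index, this is a theorem of \citet{Neyman1982}. If the largest relative weight tends to $0$ and the relative quota tends to a number in $(0,1)$, then the $\ell_1$ distance between power and relative weights tends to $0$. The same holds for the nucleolus \citep{Kurz2014} and for the indices whose values are weights representing the game \citep{Kurz2018a}. For the Banzhaf power index, there is a positive result at the relative quota $1/2$ when finitely many weights are replicated \citep{Lindner2004}, and there are counterexamples outside this setting \citep{Lindner2007,Kurz2018b}.

A second family of power indices is based on minimal winning coalitions. Its best known members are the Deegan-Packel \citep{Deegan1978} and Public Good \citep{Holler1982,Holler1983} power indices. They are characterized by mergeability properties, which make the power in a union of games a weighted average of the power in its components. \citet{Gafni2021} bounded the ratio between the Deegan-Packel power of the large players and their share of the votes. But these two indices treat all members of a coalition equally, and this already prevents proportionality (Example \ref{ex:equal}).

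\citet{Armijos2024} removed this obstacle by defining mergeability for indices that use the weights. With it, they characterized the Colomer-Martínez power index \citep{Colomer1995} and a new Holler-Colomer-Martínez power index. They noted that their mergeability properties are hard to motivate. They also observed that, in the National Assembly of Ecuador, both indices are close to the Shapley-Shubik index. It is then natural to ask whether mergeability, with any choice of coefficients, is compatible with the limit behavior of the Shapley-Shubik index.

This paper answers that question for non-negative and efficient indices. Let $W$ be the number of seats, let $\Delta$ be the size of the largest party, and let the relative quota tend to $\theta\in(0,1)$. As in \citet{Armijos2024}, players with weight $0$ are allowed.
\begin{enumerate}
\item A mergeable index is asymptotically proportional for at most one $\theta$, even for bounded $\Delta$ (Theorem \ref{th:one}).
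\item For each $\theta$, an explicit mergeable index is asymptotically proportional whenever $\Delta=o(W^{2/3})$ (Theorem \ref{th:pm}).
\item No mergeable index with the null player property is asymptotically proportional for $\Delta=O(W^{2/3})$, for any $\theta$ (Theorem \ref{th:barrier}). Hence, none of them satisfies an analogue of Neyman's theorem.
\item For the two indices of \citet{Armijos2024}, the quota is $\theta=1/2$ and the critical size is $W^{1/2}$ (Theorem \ref{th:cm}).
\end{enumerate}
Moreover, under null player, weighted symmetry and anonymity, proportionality at one quota determines the limit of a mergeable index at all quotas when finitely many weights are replicated (Theorem \ref{th:char}). This gives an asymptotic characterization of the Colomer-Martínez power index that prescribes no coefficients.

The closest earlier examples are those of \citet[Propositions 2 and 3]{Kurz2018b}, where the Banzhaf index fails to be proportional with parties of size of order $W^{2/3}$ and many single voters. They concern one given index, whereas our negative results must cover all coefficients and all ways of sharing power within a coalition. The main tool for this is a Poisson randomization of the assembly, in which the unknown coefficients cancel from likelihood ratios. Poisson randomization is itself a standard device. The positive results count coalitions by means of tilted independent variables, as \citet{Barvinok2010} do for integer points.

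The paper is organized as follows. Section \ref{sec:pre} fixes the notation. Section \ref{sec:mer} introduces the general mergeability property and the randomization. Section \ref{sec:char} deals with bounded weights and the characterization. In Section \ref{sec:barrier}, the barrier $W^{2/3}$ is proven, and in Section \ref{sec:pm}, an index that reaches it is defined. Section \ref{sec:conc} contains conclusions and future work.

\section{Preliminaries}\label{sec:pre}

A \textit{weighted majority game} $G=[q;\bw]$ on a finite set $N$ consists of weights $w_i\ge0$ and a quota $0<q\le w_N$, where $w_S=\sum_{i\in S}w_i$. The class of these games is denoted by $\SIW$. We write $W=w_N$ and $\Delta=\max_i w_i$. A coalition $S$ is \textit{winning} if $w_S\ge q$, and \textit{losing} otherwise. The set of minimal winning coalitions is $M(G)$, and $M_i(G)$ consists of those containing $i$. A player $i$ is \textit{null} if $M_i(G)=\emptyset$. For a winning coalition $R$, let $G_R$ be the game on $N$ obtained by setting all weights outside $R$ equal to $0$.

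In this paper, a \textit{power index} $f$ assigns to each $G\in\SIW$ a non-negative vector $f(G)\in\mathbb{R}^N$ with sum $1$. Thus, efficiency is part of the definition. The index may depend on the quota and the weights, and not only on the winning coalitions. The following properties are used.
\begin{description}
\item[NP:] (\textit{null player}) $f_i(G)=0$ whenever $i$ is null in $G$.
\item[SYMw:] (\textit{weighted symmetry}) If $M(G)=\{S\}$, then $f_i(G)/f_j(G)=w_i/w_j$ for all $i,j\in S$.
\item[ANO:] (\textit{anonymity}) The power of a player does not change when the players are renamed, or when other players with weight $0$ are added or deleted.
\end{description}
NP and SYMw imply that $f_i(G)=w_i/w_S$ for $i\in S$ when $M(G)=\{S\}$, which is the division rule of \citet{Gamson1961}.

The next notion is due to \citet{Armijos2024}. Let $G^j=[q;\bw^j]$, $j=1,\dots,h$, be $h\ge2$ games with the same players and quota. Their \textit{WM-union} is $G^\curlyvee=[q;\max_j\bw^j]$, with the maximum taken by coordinates. The games are \textit{WM-mergeable} if
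\begin{enumerate}
\item each player has the same weight in all the games where its weight is positive;
\item each $S\subsetneq N$ that loses in every $G^j$ loses in $G^\curlyvee$;
\item $|M(G^\curlyvee)|=\sum_j|M(G^j)|$.
\end{enumerate}
In this case, $M(G^\curlyvee)$ is the disjoint union of the sets $M(G^j)$, and the members of each $S\in M(G^j)$ keep their weights in $G^\curlyvee$.

An \textit{assembly} is a weighted majority game with integer weights and quota. Its distance from proportionality under $f$ is
\[
e(G)=\sum_{i\in N}\Bigl|f_i(G)-\frac{w_i}{W}\Bigr|.
\]

\begin{definition}
Let $\theta\in(0,1)$. A power index is \emph{$\theta$-proportional} for a given growth condition on $\Delta$ if $e(G)\to0$ along every sequence of assemblies that satisfies this condition, $W\to\infty$, and $q/W\to\theta$.
\end{definition}

By \citet{Neyman1982}, the Shapley-Shubik index is $\theta$-proportional for $\Delta=o(W)$ and every $\theta$. Therefore, being $\theta$-proportional is the same as agreeing asymptotically with that index. The subscript numbering the terms of a sequence is omitted throughout.

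\section{Mergeable power indices}\label{sec:mer}

The following property keeps the form of the known mergeability properties and leaves their coefficients free.
\begin{description}
\item[MER:] (\textit{mergeability}) There is a function $m:\SIW\to(0,\infty)$ such that, for all WM-mergeable games $G^1,\dots,G^h$,
\[
f(G^\curlyvee)=\frac{\sum_j m(G^j)f(G^j)}{\sum_j m(G^j)}.
\]
\end{description}
The properties DPMw and HCMw of \citet{Armijos2024} are the cases $m(G)=|M(G)|$ and $m(G)=\sum_{S\in M(G)}w_S$. More generally, let $\mu(S)>0$ depend only on the multiset of weights of the members of $S$. Then
\begin{equation}\label{eq:mu}
f_i(G)=\frac{\sum_{S\in M_i(G)}\mu(S)\,w_i/w_S}{\sum_{S\in M(G)}\mu(S)}
\end{equation}
satisfies NP, SYMw, ANO, and MER, with $m(G)=\sum_{S\in M(G)}\mu(S)$. The Colomer-Martínez index $\CM$ corresponds to $\mu(S)=1$, and the Holler-Colomer-Martínez index $\HCM$ to $\mu(S)=w_S$.

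The first lemma uses the decomposition from the uniqueness proof of \citet{Armijos2024}. It says that a mergeable index selects a minimal winning coalition by a choice rule in the sense of \citet{Luce1959}.

\begin{lemma}\label{lem:dec}
Let $f$ satisfy MER. Suppose that $\Delta<q\le W-\Delta$, and that the players with the smallest positive weight have total weight at least $\Delta$. Then
\[
f(G)=\frac{\sum_{S\in M(G)}m(G_S)f(G_S)}{\sum_{S\in M(G)}m(G_S)}.
\]
\end{lemma}

\begin{proof}
Call \textit{light} the players with the smallest positive weight, and take $i$ with $w_i>0$. Start from $\{i\}$ if $i$ is not light, and from $\emptyset$ otherwise. Add heavier players for as long as this can be done without winning. Then add light players until the coalition wins, beginning with $i$ if it is light. The hypotheses make this possible. The result is minimal, since its last member has the smallest weight.

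So every player with positive weight belongs to a minimal winning coalition. There are at least two such coalitions, since each has weight less than $q+\Delta\le W$. As $M(G_S)=\{S\}$, the games $G_S$ with $S\in M(G)$ are WM-mergeable and their WM-union is $G$. Now apply MER.
\end{proof}

\begin{example}\label{ex:equal}
Let $f$ satisfy MER and divide power equally among the members of $S$ in each $G_S$, as the Deegan-Packel and Public Good indices do. Give a share $\theta/2$ of the seats to players of weight $a$, and the rest to players of weight $1$. Every winning coalition has at least $(\theta/2-o(1))W$ members. By Lemma \ref{lem:dec}, the players of weight $a$ receive at most $1/a+o(1)$ in total. Taking $a>2/\theta$ shows that $f$ is not $\theta$-proportional for $\Delta=O(1)$.
\end{example}

Next, the randomization is described. Let $f$ satisfy MER, and fix integers $0<a_1<\dots<a_\tau<q$. Let $G^*$ be a game with quota $q$ and $\tau$ groups of $q^2$ players, where the players of group $t$ have weight $a_t$. The \textit{composition} of a coalition is the vector that counts its members in each group. Let $\mathcal K$ be the set of compositions of the coalitions in $M(G^*)$. Each $k\in\mathcal K$ satisfies $k_t\le q$ and $q\le\sum_t a_tk_t<q+a_\tau$.

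For $k\in\mathcal K$, let $\bar m(k)$ be the average of $m(G^*_S)$ over the coalitions $S$ of composition $k$. Let $\varphi_t(k)\in[0,1]$ be the average over the same coalitions, with coefficients $m(G^*_S)$, of the total power of group $t$ in $G^*_S$. For each integer vector $n$ that dominates an element of $\mathcal K$, define
\[
F_t(n)=\frac{\sum_{k\in\mathcal K}\varphi_t(k)\,\bar m(k)\prod_s\binom{n_s}{k_s}}{\sum_{k\in\mathcal K}\bar m(k)\prod_s\binom{n_s}{k_s}}.
\]
Suppose that $n_s\le q^2$ for all $s$, and that Lemma \ref{lem:dec} applies to the games $G^*_R$ with $R$ of composition $n$. Sum the numerator and the denominator of that lemma over these $R$. All coalitions $S$ of a given composition occur equally often. Hence,
\begin{equation}\label{eq:avg}
F_t(n)\text{ is a weighted average of the total power of group $t$ in these games } G^*_R.
\end{equation}

Given $\Lambda\in(0,\infty)^\tau$, let $K$ be a random element of $\mathcal K$ with law
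\begin{equation}\label{eq:law}
P_\Lambda(k)\ \propto\ \bar m(k)\prod_t\frac{\Lambda_t^{k_t}}{k_t!}.
\end{equation}
Let $Y_1,\dots,Y_\tau$ be Poisson variables with means $\Lambda_t$, independent of each other and of $K$. One can think of $K$ as the government and of $Y$ as the opposition. The probability that $K=k$ and $K+Y=n$ is proportional to $\bar m(k)\prod_t\binom{n_t}{k_t}\Lambda_t^{n_t}/n_t!$. Therefore,
\begin{equation}\label{eq:post}
\E_\Lambda[\varphi_t(K)\mid K+Y=n]=F_t(n).
\end{equation}

\begin{lemma}\label{lem:poi}
Consider a sequence of these data with $\tau$ fixed, $q\to\infty$, $a_\tau=o(q)$,
\[
\frac1q\sum_ta_t\Lambda_t\to\frac{1-\theta}{\theta},\qquad\text{and}\qquad\liminf\frac{a_1\Lambda_1}{q}>0.
\]
Then there is a sequence of assemblies $G$, with quota $q$, weights in $\{0,a_1,\dots,a_\tau\}$ and $q/W\to\theta$, such that for all $t$
\[
\Bigl|\E_\Lambda\varphi_t(K)-\frac{\theta a_t}{q}\bigl(\E_\Lambda K_t+\Lambda_t\bigr)\Bigr|\le e(G)+o(1).
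\]
\end{lemma}

\begin{proof}
The variance of $a_tY_t$ is $a_t^2\Lambda_t=o(q^2)$. So there is $\varepsilon\to0$ such that, with probability $1-o(1)$, $|a_tY_t-a_t\Lambda_t|\le\varepsilon q$ for all $t$. On this event, $n=K+Y$ has total weight $q/\theta+o(q)$ and satisfies the conditions of (\ref{eq:avg}). Let $G$ maximize $e$ among the games $G^*_R$ whose composition can occur on this event. By (\ref{eq:avg}), on the event,
\[
\Bigl|F_t(K+Y)-\frac{\theta a_t}{q}(K_t+\Lambda_t)\Bigr|\le e(G)+o(1).
\]
Both terms on the left are bounded everywhere. Take expectations and use (\ref{eq:post}).
\end{proof}

\section{Asymptotic characterization of the Colomer-Martínez power index}\label{sec:char}

The first result requires no property other than mergeability.

\begin{theorem}\label{th:one}
A power index that satisfies MER is $\theta$-proportional for $\Delta=O(1)$ for at most one $\theta\in(0,1)$.
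\end{theorem}

\begin{proof}
Suppose that it is so for $\theta<\theta'$. Put $Q=(1-\theta)/\theta$ and $Q'=(1-\theta')/\theta'$. Choose $\rho\in(\theta/\theta',1)$, so that $\rho Q>Q'$, and an integer $a$ with $\rho^aQ<Q'$. Then there are $\ell_1,\ell_2>0$ with
\[
\ell_1+\ell_2=Q,\qquad \rho\ell_1+\rho^a\ell_2=Q'.
\]
Take two groups with weights $1$ and $a$, and let $q\to\infty$ through multiples of $a$. Let $\Lambda=(q\ell_1,q\ell_2/a)$ and $\Lambda'=(\rho\Lambda_1,\rho^a\Lambda_2)$. Every $k\in\mathcal K$ satisfies $k_1+ak_2=q$, so $P_\Lambda=P_{\Lambda'}$ by (\ref{eq:law}). Apply Lemma \ref{lem:poi} to $\Lambda$ with $\theta$, and to $\Lambda'$ with $\theta'$. The two resulting expressions for $\E\varphi_1(K)$ give
\[
\theta\bigl(\E K_1/q+\ell_1\bigr)=\theta'\bigl(\E K_1/q+\rho\ell_1\bigr)+o(1).
\]
This is impossible, since $\theta'>\theta$ and $\theta'\rho>\theta$.
\end{proof}

The next theorem describes what happens at the other quotas. A sequence of assemblies is \textit{replicative} if $q\to\infty$, the positive weights take fixed values $a_1<\dots<a_\tau$, and the number $n_t$ of players of weight $a_t$ satisfies $n_t/q\to\nu_t>0$, with $\sum_ta_t\nu_t>1$. Its limit relative quota can be any number in $(0,1)$.

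\begin{theorem}\label{th:char}
Let $f$ satisfy NP, SYMw, ANO, and MER, and be $\theta$-proportional for $\Delta=O(1)$. Put $r=\theta/(1-\theta)$. Along every replicative sequence, each player $i$ of weight $a_t$ has power
\[
f_i(G)=(1+o(1))\,\frac{a_tp_t}{q},\qquad p_t=\frac{re^{\lambda a_t}}{1+re^{\lambda a_t}},
\]
where $\lambda$ is the unique real number such that $\sum_ta_t\nu_tp_t=1$.
\end{theorem}

\begin{proof}
By NP and SYMw, $\varphi_t(k)=a_tk_t/q+o(1)$, uniformly in $k$. For $\ell\in(0,\infty)^\tau$, let $Z(\ell)$ be the sum over $\mathcal K$ of the right-hand side of (\ref{eq:law}), with $\Lambda=q\ell$. Then $\ell_t\,\partial_t\log Z(\ell)=\E_{q\ell}K_t$.

Let $H=\{\ell:r\sum_ta_t\ell_t=1\}$ and fix $\ell^0\in H$. For $\ell\in H$, Lemma \ref{lem:poi} gives $\E_{q\ell}K_t/q\to r\ell_t$. Integrating along a segment of $H$, by bounded convergence,
\[
\frac1q\log\frac{Z(\ell)}{Z(\ell^0)}\to r\sum_t(\ell_t-\ell^0_t)\qquad(\ell\in H).
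\]
For a general $\ell$, let $\lambda(\ell)$ be the number such that $\ell'=(\ell_te^{\lambda(\ell)a_t})_t\in H$. Since $\sum_ta_tk_t=q+O(1)$ on $\mathcal K$, we have $\log Z(\ell)=\log Z(\ell')-q\lambda(\ell)+O(1)$. Hence, for all $\ell$,
\[
\frac1q\log\frac{Z(\ell)}{Z(\ell^0)}\to\Phi(\ell):=r\sum_t\bigl(\ell_te^{\lambda(\ell)a_t}-\ell^0_t\bigr)-\lambda(\ell).
\]
The function $\Phi$ is smooth. The terms with derivatives of $\lambda(\ell)$ cancel because $\ell'\in H$, so $\ell_t\,\partial_t\Phi=r\ell_te^{\lambda(\ell)a_t}$.

Now take $\ell_t=\nu_t(1-p_t)$. Then $\lambda(\ell)=\lambda$ and $\ell_t\,\partial_t\Phi=\nu_tp_t$. Note that $\E_{q\ell}\,e^{\sigma K_t}$ is the factor by which $Z$ changes when $\ell_t$ is multiplied by $e^\sigma$. So Markov's inequality, with small positive and negative $\sigma$, gives for each $\varepsilon>0$ a constant $c>0$ such that eventually
\begin{equation}\label{eq:conc}
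P_{q\ell}\bigl(|K_t/q-\nu_tp_t|>\varepsilon\bigr)\le e^{-cq}.
\end{equation}

Let $n$ be the composition of $G$. By (\ref{eq:conc}), with probability at least $1/2$ we have $n_t-K_t=q\ell_t+o(q)$ for all $t$. By Stirling's formula, $Y$ takes each such value with probability $e^{-o(q)}$. Thus, the event $K+Y=n$ has probability $e^{-o(q)}$, and $K_t/q\to\nu_tp_t$ in probability even conditionally on it. By (\ref{eq:post}), $F_t(n)\to a_t\nu_tp_t$. Finally, by (\ref{eq:avg}) and ANO, $F_t(n)$ is the total power of the $n_t$ players of weight $a_t$ in $G$, and they share it equally.
\end{proof}

It will be shown in Theorem \ref{th:cm} that $\CM$ is $\frac12$-proportional for $\Delta=O(1)$. Applying Theorem \ref{th:char} to both $f$ and $\CM$ gives the following characterization.

\begin{corollary}
Let $f$ satisfy NP, SYMw, ANO, and MER, and be $\frac12$-proportional for $\Delta=O(1)$. Then $f_i(G)/\CM_i(G)\to1$ along every replicative sequence, uniformly over the players with positive weight.
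\end{corollary}

\section{The barrier for mergeable power indices}\label{sec:barrier}

Next, it is shown that proportionality is lost at every quota once the parties are large enough. Neither SYMw nor ANO is assumed.

\begin{theorem}\label{th:barrier}
Let $f$ satisfy NP and MER, and let $\theta\in(0,1)$. There is a sequence of assemblies, each with at most three distinct positive weights, such that $W\to\infty$, $q/W\to\theta$,
\[
\Delta\le12\,(1-\theta)^{-1/3}\,W^{2/3},\qquad\text{and}\qquad e(G)\ge\frac{1-\theta}{20}.
\]
In particular, $f$ is not $\theta$-proportional for $\Delta=O(W^{2/3})$.
\end{theorem}

The idea is to use two kinds of large parties of almost equal size. A substantial change in their proportions in the opposition can be offset by a negligible change in the number of single voters. The law of the government then barely changes, so the index cannot detect the change in seat shares.

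\begin{proof}
Put $\eta=(1-\theta)/20$ and $L=\lceil200/(1-\theta)\rceil$. For an integer $z\to\infty$, let
\[
d=Lz,\qquad b=2dz,\qquad q=bz,\qquad(a_1,a_2,a_3)=(1,\,b,\,b+d).
\]
An assembly with these weights and quota has $\Delta\le3Lz^2$ and $W\ge2Lz^3$. Hence $\Delta\le2L^{1/3}W^{2/3}$, which implies the stated bound on $\Delta$. Suppose that the theorem is false. Then $e(G)<\eta$ eventually, along each sequence provided by Lemma \ref{lem:poi} for these data.

\textit{Minimal winning coalitions.} For $k\in\mathcal K$, write $s=k_2+k_3$. Any $z$ large players win, and fewer than $z$ lose, because $dz=b/2$. So either $s=z$ and $k_1=0$, or
\begin{equation}\label{eq:k1}
s<z\qquad\text{and}\qquad k_1=b(z-s)-dk_3.
\end{equation}
In particular, if $k,k'\in\mathcal K$ have $s<s'$, then $k_1-k_1'\ge(s'-s)\,b/2$.

\textit{Two families of laws.} Put $Q=q(1-\theta)/\theta$ and $J=\lfloor d/5\rfloor$. For $0\le j\le J+1$, let
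\[
y_j=\frac Q4\,e^{3j/d},\qquad\kappa_j=\frac{Q-y_j}{3b}.
\]
For large $z$ we have $y_j\le Q/2$, so $\kappa_j\ge Q/(6b)$. Let $P_j$ and $P_j'$ be the laws (\ref{eq:law}) with
\[
\Lambda=(y_j,\,2\kappa_j,\,\kappa_j)\qquad\text{and}\qquad\Lambda=(4^{1/d}y_j,\,\kappa_j,\,2\kappa_j),
\]
respectively. In both cases $\sum_ta_t\Lambda_t=Q+o(q)$, so Lemma \ref{lem:poi} applies for any choice of $j=j(z)$.

The coefficients $\bar m(k)$ cancel from the likelihood ratios. Up to a factor independent of $k$, the ratio $P_j'(k)/P_j(k)$ is $2^{z-s}4^{k_3+k_1/d}$. Put $\gamma=2\cdot16^z$. By (\ref{eq:k1}),
\begin{equation}\label{eq:lr1}
\frac{P_j'(k)}{P_j(k)}\ \propto\
\begin{cases}\gamma^{z-s}&\text{if }s<z,\\ 4^{k_3}<\gamma&\text{if }s=z.\end{cases}
\end{equation}
Similarly, $P_{j+1}(k)/P_j(k)\propto e^{3k_1/d}(\kappa_{j+1}/\kappa_j)^s$. We have $\kappa_{j+1}<\kappa_j$, and $e^{3b/(2d)}=e^{3z}\ge\gamma$ for $z\ge4$. Therefore,
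\begin{equation}\label{eq:lr2}
\frac{P_{j+1}(k)}{P_j(k)}\ \ge\ \gamma^{s'-s}\,\frac{P_{j+1}(k')}{P_j(k')}\qquad\text{whenever }s<s'.
\end{equation}

\textit{The event $s=z$ is negligible.} By NP, $\varphi_1(k)=0$ when $s=z$. So Lemma \ref{lem:poi} gives
\[
P_0(s<z)\ \ge\ \E_{P_0}\varphi_1(K)\ \ge\ \frac{1-\theta}{4}-\eta-o(1),
\]
which is bounded away from $0$. By (\ref{eq:lr2}), $P_j(s=z)=O(1/\gamma)$ uniformly in $j\ge1$. By (\ref{eq:lr1}), $P_j'(s=z)\le P_j(s=z)$.

\textit{Two close laws.} Condition all these laws on $s<z$, and let $\sigma_j$ and $\sigma_j'$ be the resulting means of $s$. By (\ref{eq:lr1}), the likelihood ratio of $s$ under $P_j'$ with respect to $P_j$ is decreasing. By (\ref{eq:lr1}) and (\ref{eq:lr2}), the one under $P_{j+1}$ with respect to $P_j'$ is non-increasing. Hence the three laws of $s$ are stochastically ordered, and $\sigma_{j+1}\le\sigma_j'\le\sigma_j$. Since $\sigma_1-\sigma_{J+1}\le z$, some $j\in\{1,\dots,J\}$ satisfies
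\[
\sigma_j-\sigma_j'\le z/J=5/L+o(1).
\]
For two stochastically ordered laws on the integers, a monotone coupling bounds the total variation distance by the difference of the means. Moreover, by (\ref{eq:lr1}), $P_j$ and $P_j'$ have the same conditional law given any value $s<z$. As $s=z$ is negligible, the total variation distance between $P_j$ and $P_j'$ is at most $5/L+o(1)$.

\textit{Contradiction.} For large $z$, the function $\chi(k)=\varphi_3(k)-\theta a_3k_3/q$ takes values in $[-1,1]$. So its expectations under $P_j$ and $P_j'$ differ by at most $10/L+o(1)\le\eta+o(1)$. By Lemma \ref{lem:poi}, these expectations are within $\eta+o(1)$ of $\theta a_3\kappa_j/q$ and $2\theta a_3\kappa_j/q$, respectively. Thus,
\[
\frac{1-\theta}{6}\le\frac{\theta a_3\kappa_j}{q}\le3\eta+o(1)=\frac{3(1-\theta)}{20}+o(1),
\]
which is false.
\end{proof}

The assemblies used in Theorems \ref{th:one} and \ref{th:barrier} contain players with weight $0$, as do the components of a WM-union. If $f$ satisfies ANO, these players can be deleted.

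\section{A mergeable power index that reaches the barrier}\label{sec:pm}

For a minimal winning coalition $S$, let $\Delta(S)=\max_{i\in S}w_i$, and let $u(S)$ be the largest integer power of $2$ not exceeding $\min_{i\in S}w_i$.

\begin{definition}
Let $\theta\in(0,1)$ and $r=\theta/(1-\theta)$. The \emph{proportional mergeable power index} $\PM^\theta$ is the index (\ref{eq:mu}) with
\[
\mu(S)=r^{|S|}\exp g\bigl(u(S),\Delta(S)\bigr),\qquad g(u,a)=2a^{3/2}-(a/u)^{3/2}.
\]
\end{definition}

The factor $r^{|S|}$ selects the quota. The second term of $g$ penalizes very light members, which therefore matter only when they are numerous. The first term ensures that the penalty is not an incentive to exclude heavy members. Unlike $\CM$, this index depends on the unit of weight, which is one seat.

\begin{example}
In $G=[4;3,2,1]$, the coalitions $\{1,2\}$ and $\{1,3\}$ have coefficients in the ratio $\exp(3^{3/2}-1.5^{3/2})\approx28.76$. So $\PM^\theta(G)\approx(0.6050,0.3866,0.0084)$, whereas $\CM(G)=(0.675,0.2,0.125)$.
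\end{example}

\begin{theorem}\label{th:pm}
The power index $\PM^\theta$ satisfies NP, SYMw, ANO, and MER, and it is $\theta$-proportional for $\Delta=o(W^{2/3})$.
\end{theorem}

The four properties follow from (\ref{eq:mu}). For proportionality, some counting estimates are needed. Fix a sequence of assemblies with $q/W\to\theta$ and $\Delta=o(W^{2/3})$, and delete the players with weight $0$. Then $|N|\le W$, and we may assume that $\Delta=w_1\ge w_2\ge\cdots$. The letters $C$ and $c$ denote positive constants that depend only on $\theta$ and may change from line to line. All estimates are meant for large $W$.

For $u\in\{1,2,4,\dots\}$, let
\[
N_u=\{i:w_i\ge u\},\qquad T_u=N_u\setminus N_{2u},\qquad n_u=|T_u|.
\]
Suppose that $u$, which may vary along the sequence, satisfies $w_{N\setminus N_u}=o(W)$. Put $x=\Delta/u\ge1$ and
\[
\psi_u=\min_\lambda\Bigl\{\sum_{i\in N_u}\log(1+re^{\lambda w_i})-\lambda q\Bigr\}.
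\]
Let $\lambda_u$ be the minimizer, $p_u(a)=re^{\lambda_ua}/(1+re^{\lambda_ua})$, and $p_i=p_u(w_i)$. Then $\sum_{i\in N_u}p_iw_i=q$. All the differences $p_i-\theta$ have the same sign, so
\begin{equation}\label{eq:near}
\sum_{i\in N_u}w_i|p_i-\theta|=|q-\theta w_{N_u}|=o(W).
\end{equation}
Since $|p_u(a)-\theta|$ is non-decreasing in $a$, it follows that $p_u(u)\to\theta$, that is, $\lambda_uu\to0$. Consequently, $p_i\to\theta$ uniformly on $T_u$, and $p_1\ge\theta e^{-x}$.

Let $X\subseteq N_u$ contain each $i$ independently with probability $p_i$. For every $S\subseteq N_u$,
\begin{equation}\label{eq:tilt}
r^{|S|}=e^{\psi_u}\,e^{\lambda_u(q-w_S)}\,P(X=S).
\end{equation}
Fix $\varepsilon>0$ and, in each assembly, a set of players $B$. Call a coalition $S$ \textit{biased} if $|w_{S\cap B}-\theta w_B|\ge\varepsilon W$. For a family $\mathcal E$ of coalitions, write $\|\mathcal E\|=\sum_{S\in\mathcal E}r^{|S|}$. Let $M_i^u$ be the family of coalitions in $M_i(G)$ contained in $N_u$.

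\begin{lemma}\label{lem:count}
Under these assumptions, for every $i\in N_u$,
\begin{align}
\|\{S\in M_i^u:S\text{ is biased}\}\|&\le CW\,p_i\,e^{\psi_u}\exp\bigl(-\varepsilon^2W/(2\Delta)\bigr),\label{eq:up1}\\
\|\{S\in M_i^u:S\cap T_u=\emptyset\}\|&\le CW\,p_i\,e^{\psi_u}\exp(-cn_u).\label{eq:up2}
\end{align}
Moreover, with $x^2/0=\infty$,
\begin{equation}\label{eq:low}
\|M_1^u\|\ge W^{-C}\,p_1\,e^{\psi_u}\exp\bigl(-C\min\{x,\,x^2/n_u\}\bigr).
\end{equation}
\end{lemma}

\begin{proof}
\textit{Upper bounds.} Let $\mathcal E\subseteq M_i^u$. If $\lambda_u\ge0$, then (\ref{eq:tilt}) gives $\|\mathcal E\|\le e^{\psi_u}P(X\in\mathcal E)$. If $\lambda_u<0$, delete from each $S\in\mathcal E$ a member other than $i$, which exists because $\Delta<q$. This gives a family $\mathcal E'$ of losing coalitions, each obtained at most $W$ times, so $\|\mathcal E\|\le rWe^{\psi_u}P(X\in\mathcal E')$.

In either case, condition on $i\in X$. For (\ref{eq:up1}), it follows from (\ref{eq:near}) that $w_{X\cap B}$ must differ from its conditional mean by at least $\varepsilon W/2$. Since $\sum_jw_j^2\le\Delta W$, Hoeffding's inequality bounds the probability of this by $2\exp(-\varepsilon^2W/(2\Delta))$. For (\ref{eq:up2}), the family is empty if $i\in T_u$. Otherwise, $X$ must miss $T_u$, which has probability at most $e^{-cn_u}$.

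\textit{A small deviation estimate.} Let $V$ be a sum of at most $W$ independent Bernoulli variables, each multiplied by a number in $[0,a]$. Then
\begin{equation}\label{eq:ball}
P(|V-\E V|\le4a)\ge1/(2\sqrt W).
\end{equation}
Indeed, let $\varsigma\le a\sqrt W/2$ be the standard deviation of $V$. If $\varsigma\le2a$, use Chebyshev's inequality. Otherwise, a standard normal variable lies in $[-4a/\varsigma,4a/\varsigma]$ with probability at least $1.88a/\varsigma$. By the Berry-Esseen theorem with constant $0.56$ \citep{Shevtsova2010}, the distribution function of $(V-\E V)/\varsigma$ is within $0.56a/\varsigma$ of the normal one. This leaves a probability of at least $0.76a/\varsigma$.

\textit{Lower bound.} Put $\vartheta=\min\{\theta,1-\theta\}$. Let $T\not\ni1$ be a final segment of $N_u$ such that $w_T\ge15\Delta/\vartheta$ and $p_i\to\theta$ uniformly on $T$. Two choices of $T$ are made below. By (\ref{eq:ball}), with probability at least $p_1/(2\sqrt W)$, the set $X'=X\setminus T$ contains player $1$ and the deficit $y=q-w_{X'}$ satisfies $|y-\sum_{i\in T}p_iw_i|\le5\Delta$. For each such $X'$,
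\[
y=\sum_{i\in T}(p_i+\sigma)w_i\qquad\text{with}\qquad|\sigma|\le\frac{5\Delta}{w_T}\le\frac\vartheta3.
\]
In particular, $0<p_i+\sigma<1$ on $T$, and $0<y<w_T$.

First, let $T$ be the shortest final segment with $w_T\ge15\Delta/\vartheta$. Then $|T|\le Cx$. Also, $p_i\to\theta$ on $T$ by (\ref{eq:near}), since the players of $N_u\setminus T$ hold almost all the weight and deviate from $\theta$ at least as much. Add the players of $T$ to $X'$, in order, until the coalition wins. The result is some $S\in M_1^u$ with $S\setminus T=X'$. The conditional probability of $X=S$ given $X'$ is at least $e^{-Cx}$, and $|\lambda_u(q-w_S)|\le x$. So (\ref{eq:tilt}) gives
\[
\|M_1^u\|\ge W^{-C}p_1e^{\psi_u}e^{-Cx}.
\]
This proves (\ref{eq:low}) if $x<2$ or $n_u<15x/\vartheta$.

In the remaining case, take $T=T_u$. Then $|\sigma|\le5x/n_u$. Given $X'$, consider the event $|w_{X\cap T}-y|\le8u$. If the inclusion probabilities on $T$ were $p_i+\sigma$, it would have probability at least $1/(2\sqrt W)$, by (\ref{eq:ball}). By the Cauchy-Schwarz inequality applied to the likelihood ratio, its actual probability is at least
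\[
\frac1{4W}\prod_{i\in T}\Bigl(1+\frac{\sigma^2}{p_i(1-p_i)}\Bigr)^{-1}\ge\frac{1}{4W}\exp(-Cx^2/n_u).
\]
On this event, add players of $T$ to $X$ until it wins. Then delete a lightest member for as long as the coalition stays winning. Each stage has at most $8$ steps. Only players of $T$ are deleted, because $X'$ loses. The result is some $S\in M_1^u$ with $P(X=S)$ at least $c$ times the probability of the original set, and with $0\le w_S-q<2u$. Each $S$ arises from at most $(W+1)^{16}$ sets. Now (\ref{eq:low}) follows from (\ref{eq:tilt}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:pm}]
Let $Z=\sum_{S\in M(G)}\mu(S)$. It will be shown that biased coalitions contribute $o(Z)$ to this sum.

Let $D\ge1$ be a large constant, depending only on $\theta$. Let $v\in\{1,2,4,\dots\}$ be the smallest value with
\[
n_v\ge D\bigl((\Delta/v)^{3/2}+\log W\bigr).
\]
The classes $T_u$ that fail this inequality have total weight at most
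\[
\sum_{u\le\Delta}2uD\bigl((\Delta/u)^{3/2}+\log W\bigr)=O(\Delta^{3/2}+\Delta\log W)=o(W).
\]
Hence $v$ exists, and Lemma \ref{lem:count} applies uniformly to all $u\le v$. For these $u$, put
\[
A_u=p_u(\Delta)\exp\bigl(\psi_u+g(u,\Delta)\bigr).
\]
For $a\ge1$ we have $\partial_ag\ge3/2$ and $\partial_a\log p_u(a)\ge-|\lambda_u|\ge-1$. Therefore,
\begin{equation}\label{eq:A}
p_u(w_i)\exp\bigl(\psi_u+g(u,w_i)\bigr)\le A_u\qquad(i\in N_u).
\end{equation}
Each $S\in M_1^u$ has $\Delta(S)=\Delta$ and $u(S)\ge u$. Since $g$ increases with $u$, (\ref{eq:low}) gives
\begin{equation}\label{eq:Z}
Z\ge A_uW^{-C}\exp\bigl(-C\min\{x,x^2/n_u\}\bigr),\qquad x=\Delta/u.
\end{equation}

\textit{Coalitions with $u(S)>v$.} Put $x=\Delta/v$. These coalitions lie in $N_v$, miss $T_v$, and satisfy $g(u(S),\Delta(S))\le g(v,\Delta(S))+x^{3/2}$. Classify them by their heaviest member and use (\ref{eq:up2}) and (\ref{eq:A}). Their contribution is at most $CW^2A_v\exp(x^{3/2}-cn_v)$. By (\ref{eq:Z}), this is at most
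\[
Z\,W^C\exp(Cx^{3/2}-cn_v),
\]
which is $o(Z)$ if $D$ is large enough.

\textit{A lower bound for $Z$.} Let $u\le v$ maximize $A_u$, let $A$ be the maximum, and put $x=\Delta/u$. We claim that $x\le C$ or $n_u\ge cx^{3/2}$. This is clear if $u=v$. If $u<v$, evaluate at $\lambda_{2u}$ the function that defines $\psi_u$. Since $\lambda_{2u}u\to0$, we get $\psi_u\le\psi_{2u}+Cn_u$. Moreover,
\[
g(2u,\Delta)-g(u,\Delta)\ge x^{3/2}/2\qquad\text{and}\qquad p_{2u}(\Delta)\ge\theta e^{-x}.
\]
So $A_{2u}\le A_u$ implies $Cn_u\ge x^{3/2}/2-x+\log\theta$, which proves the claim. In both alternatives, $\min\{x,x^2/n_u\}\le C\sqrt\Delta$. Thus, (\ref{eq:Z}) gives
\[
Z\ge A\,W^{-C}\exp(-C\sqrt\Delta).
\]

\textit{Biased coalitions with $u(S)\le v$.} Classify them by $u(S)$ and by their heaviest member. By (\ref{eq:up1}) and (\ref{eq:A}), their contribution is at most
\[
CW^3A\exp\Bigl(-\frac{\varepsilon^2W}{2\Delta}\Bigr)\le Z\,W^C\exp\Bigl(C\sqrt\Delta-\frac{\varepsilon^2W}{2\Delta}\Bigr).
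\]
This is $o(Z)$, because $\Delta=o(W^{2/3})$.

Finally, every $S\in M(G)$ has $w_S=\theta W+o(W)$. By (\ref{eq:mu}), the total power of $B$ is therefore within $\varepsilon/\theta+o(1)$ of $w_B/W$. Taking $B=\{i:\PM^\theta_i(G)>w_i/W\}$ gives $\limsup e(G)\le2\varepsilon/\theta$, and $\varepsilon$ is arbitrary.
\end{proof}

The same lemma gives the range of the two indices studied by \citet{Armijos2024}.

\begin{theorem}\label{th:cm}
The power indices $\CM$ and $\HCM$ are $\frac12$-proportional for $\Delta=o(W^{1/2})$, but not for $\Delta=O(W^{1/2})$.
\end{theorem}

\begin{proof}
In all the games considered, $q\le w_S\le2q$ for $S\in M(G)$. So a family containing a vanishing fraction of $M(G)$ is negligible for both indices.

Let $\Delta=o(W^{1/2})$ and apply Lemma \ref{lem:count} with $r=1$ and $u=1$. By (\ref{eq:low}) and $p_1\ge e^{-\Delta}/2$, we have $|M(G)|\ge W^{-C}e^{\psi_1-C\Delta}$. Summing (\ref{eq:up1}) over $i$, the fraction of biased coalitions in $M(G)$ is at most $W^C\exp(C\Delta-\varepsilon^2W/(2\Delta))$, which tends to $0$. Proportionality follows as in the previous proof.

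For the second statement, let $z\to\infty$ and $b=400z$. Take $300z$ players of weight $1$, $4z$ of weight $b$, and $4z$ of weight $b+1$, with $q=4zb+z$. Then $q/W\to1/2$ and $\Delta=O(W^{1/2})$. Let $k$ be the composition of a minimal winning coalition with $k_1>0$. Its weight is exactly $q$, so $k_1+k_3\equiv z\pmod b$. As $k_1+k_3<b$, we get $k_3\le z$. There are at least $\binom{300z}{z}\ge300^z$ of these coalitions, and at most $2^{8z}=256^z$ with $k_1=0$. Hence, the players of weight $b+1$ receive at most $1/4+o(1)$, although their seat share tends to $1/2$.
\end{proof}

\section{Conclusions and future work}\label{sec:conc}

In this paper, the extent to which mergeability is compatible with asymptotic proportionality has been determined. The coefficients of a mergeable index allow one to choose the quota, but only one quota can be chosen. They also allow one to raise the critical party size from $W^{1/2}$ to $W^{2/3}$ and, under the null player property, no further. Table \ref{tab} summarizes the results.

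\begin{table}[ht]
\centering
\begin{tabular}{l|ccc}
\hline
\textbf{Power index}&\textbf{Quota}&\textbf{Proportional for}&\textbf{Not proportional for}\\ \hline
Shapley-Shubik&every $\theta$&$\Delta=o(W)$&\\
Deegan-Packel, Public Good&none&&$\Delta=O(1)$\\
$\CM$, $\HCM$&only $1/2$&$\Delta=o(W^{1/2})$&$\Delta=O(W^{1/2})$\\
$\PM^\theta$&only $\theta$&$\Delta=o(W^{2/3})$&$\Delta=O(W^{2/3})$\\
Any index with NP and MER&at most one&&$\Delta=O(W^{2/3})$\\ \hline
\end{tabular}
\caption{Asymptotic proportionality. The first row is due to \citet{Neyman1982}.}\label{tab}
\end{table}

Two questions are left for future work. First, the relative quotas in Theorem \ref{th:barrier} tend to $\theta$, but need not be equal to it. We do not know the critical size when only assemblies with exactly $q=\lfloor W/2\rfloor+1$ are considered. Theorem \ref{th:pm} shows that it is at least $W^{2/3}$. Second, it would be interesting to know whether the range $\Delta=o(W^{2/3})$ can be reached by a mergeable index that is invariant under a common rescaling of the quota and the weights.

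\begin{thebibliography}{99}

\bibitem[Armijos-Toro et~al.(2024)]{Armijos2024}
Armijos-Toro LM, Alonso-Meijide JM, Mosquera MA (2024) Mergeable weighted majority games and characterizations of some power indices. arXiv:2402.06298.

\bibitem[Barvinok and Hartigan(2010)]{Barvinok2010}
Barvinok A, Hartigan JA (2010) Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes. Advances in Applied Mathematics 45:252--289.

\bibitem[Colomer and Martínez(1995)]{Colomer1995}
Colomer JM, Martínez F (1995) The paradox of coalition trading. Journal of Theoretical Politics 7:41--63.

\bibitem[Deegan and Packel(1978)]{Deegan1978}
Deegan J, Packel EW (1978) A new index of power for simple $n$-person games. International Journal of Game Theory 7:113--123.

\bibitem[Gafni et~al.(2021)]{Gafni2021}
Gafni Y, Lavi R, Tennenholtz M (2021) Worst-case bounds on power vs.\ proportion in weighted voting games with application to false-name manipulation. arXiv:2108.09216.

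\bibitem[Gamson(1961)]{Gamson1961}
Gamson WA (1961) A theory of coalition formation. American Sociological Review 26:373--382.

\bibitem[Holler(1982)]{Holler1982}
Holler MJ (1982) Forming coalitions and measuring voting power. Political Studies 30:262--271.

\bibitem[Holler and Packel(1983)]{Holler1983}
Holler MJ, Packel EW (1983) Power, luck and the right index. Journal of Economics 43:21--29.

\bibitem[Kurz(2018a)]{Kurz2018a}
Kurz S (2018a) Approximating power by weights. arXiv:1802.00497.

\bibitem[Kurz(2018b)]{Kurz2018b}
Kurz S (2018b) A note on limit results for the Penrose-Banzhaf index. arXiv:1808.03197.

\bibitem[Kurz et~al.(2014)]{Kurz2014}
Kurz S, Napel S, Nohn A (2014) The nucleolus of large majority games. Economics Letters 123:139--143.

\bibitem[Lindner and Machover(2004)]{Lindner2004}
Lindner I, Machover M (2004) L.S. Penrose's limit theorem: proof of some special cases. Mathematical Social Sciences 47:37--49.

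\bibitem[Lindner and Owen(2007)]{Lindner2007}
Lindner I, Owen G (2007) Cases where the Penrose limit theorem does not hold. Mathematical Social Sciences 53:232--238.

\bibitem[Luce(1959)]{Luce1959}
Luce RD (1959) Individual Choice Behavior: A Theoretical Analysis. Wiley, New York.

\bibitem[Neyman(1982)]{Neyman1982}
Neyman A (1982) Renewal theory for sampling without replacement. Annals of Probability 10:464--481.

\bibitem[Shevtsova(2010)]{Shevtsova2010}
Shevtsova IG (2010) An improvement of convergence rate estimates in the Lyapunov theorem. Doklady Mathematics 82:862--864.

\end{thebibliography}
\end{document}
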